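# Convergence and complexity of the Nelder-Mead method for trough functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** A trough function on $\mathbb R^n$ has the form $f(x)=g(a^Tx)$. We prove that the unmodified Nelder-Mead method with the standard coefficients drives all vertex values to $\inf f$ for every convex trough function, in every dimension and from every nondegenerate simplex. If the minimum is attained, then all vertices stay within distance $\varepsilon$ of the set of minimizers after
$$O\Big(n^2\log\Big(1+\frac{L}{\delta\sqrt n}\Big)+n\log\frac{\delta}{\varepsilon}\Big)$$
iterations. Here $\delta\ge\varepsilon$ is the initial width across the trough, $L\ge\delta$ bounds the initial distance from the minimizers, and the implied constant is absolute. If $g$ has a unique minimizer and $\varepsilon\le\delta/4$, this is the exact worst-case order. Examples show that a second active variable can cause failure, and that the simplices themselves need not converge.

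**Keywords:** Nelder-Mead simplex method, convergence, complexity, convex functions, ridge functions

## 1 Introduction

The Nelder-Mead (NM) simplex method [10] attacks the problem
$$f(x)\to\min\qquad(f:\mathbb R^n\to\mathbb R)$$
by comparing function values only. Convergence theorems are available when the method is safeguarded by a sufficient decrease condition ([6], [11]), and there are complexity bounds for a related method that uses regular simplices [1]. Much less is known about the original method.

Lagarias, Reeds, Wright and Wright [8] proved that for $n=1$ it finds the minimizer of every strictly convex function with bounded level sets. They remarked that convergence to a minimizer had not been proved for any function in a higher dimension. McKinnon [9] showed that their theorem is false for $n=2$. Lagarias, Poonen and Wright [7] obtained a planar theorem for $C^2$ functions with positive definite Hessian and bounded level sets, but only after removing the expansion step. Han and Neumann [5] and Gao and Han [4] studied how the method slows down as $n$ grows, and Galántai [2] studied the convergence of the simplices through infinite matrix products.

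In [3], Galántai dropped both strict convexity and the boundedness of level sets. He proved that for a convex function on $\mathbb R^2$ that is bounded below, the three vertex values have a common limit. This limit may exceed $\inf f$. His last example is the pig-trough function $\frac12(x+y)^2$, whose minimizers fill a line, and for one special initial triangle he shows that the vertices tend to three different minimizers.

This example suggests a question. *Does the method always find the bottom of a trough, and how much do the $n-1$ directions in which $f$ is constant slow it down?* The one-dimensional theory does not answer it, since the method now moves $n+1$ points across the trough instead of two.

We show that the answer to the first part is yes for all convex troughs and all nondegenerate initial simplices (Theorem 3). To our knowledge, this is the first class of nonconstant functions in dimensions $n\ge2$ on which the original method is proved to succeed from every nondegenerate start. When $g$ has a unique minimizer, we also determine the worst-case number of iterations up to an absolute constant (Theorems 3 and 5). Roughly speaking, doubling a large initial distance from the bottom costs order $n^2$ iterations, while halving the final error costs order $n$.

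## 2 The Nelder-Mead simplex method

We use the version of [8] with the standard coefficients, and then derive its form for trough functions.

The vertices of $S^{(k)}=[x_1^{(k)},\dots,x_{n+1}^{(k)}]$ are ordered so that the values $f_i^{(k)}=f(x_i^{(k)})$ are nondecreasing in $i$. Omitting the index $k$, put $x_c=\frac1n\sum_{i\le n}x_i$ and $x(\theta)=x_{n+1}+\theta(x_c-x_{n+1})$. The trial points are
$$x_{ic}=x(\tfrac12),\qquad x_{oc}=x(\tfrac32),\qquad x_r=x(2),\qquad x_e=x(3),$$
with values $f_{ic},f_{oc},f_r,f_e$. Step $k$ leads from *time* $k$ to time $k+1$ by the first rule that applies.

1. **Expansion:** if $f_e<f_r<f_1$, replace $x_{n+1}$ by $x_e$.
2. **Reflection:** if $f_r<f_n$, replace $x_{n+1}$ by $x_r$.
3. **Outside contraction:** if $f_r<f_{n+1}$ and $f_{oc}\le f_r$, replace $x_{n+1}$ by $x_{oc}$.
4. **Inside contraction:** if $f_r\ge f_{n+1}$ and $f_{ic}<f_{n+1}$, replace $x_{n+1}$ by $x_{ic}$.
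5. **Shrink:** replace each $x_i$ by $\frac12(x_1+x_i)$.

We call reflections and expansions *long steps*. In rules 1–4 the new vertex is placed after the old vertices that have the same value. This convention matters only in Example 2. We always assume that $S^{(0)}$ is nondegenerate, and then so is every $S^{(k)}$.

**Definition 1.** *A trough function is a function $f(x)=g(a^Tx)$ with $g:\mathbb R\to\mathbb R$ and $\|a\|_2=1$. We call $g$ unimodal if it is constant on a nonempty closed interval $Z$, strictly decreasing on $(-\infty,\inf Z]$ and strictly increasing on $[\sup Z,\infty)$.*

The interval $Z$ may be a point or may be unbounded. A unimodal function is quasiconvex. A convex $g$ is unimodal if it attains its infimum, and strictly monotone otherwise.

From now on $f$ is a trough function and $N=n+1$. The numbers $t_i^{(k)}=a^Tx_i^{(k)}$ are the *points* at time $k$. They are counted with multiplicity, and each is identified with its vertex. Put
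$$w_k=t_{n+1}^{(k)},\qquad c_k=\frac1n\sum_{i\le n}t_i^{(k)},\qquad r_k=2c_k-w_k,\qquad d_k=|w_k-c_k|.$$
A nonshrink step removes $w_k$, retains the other $n$ points and creates
$$v_k=w_k+\theta_k(c_k-w_k),\qquad \theta_k\in\{\tfrac12,\tfrac32,2,3\}.$$
Let $\delta_k=\max_it_i^{(k)}-\min_it_i^{(k)}>0$ be the *width*, and write $\delta=\delta_0$. For unimodal $g$, let
$$\rho_k=\max_i\operatorname{dist}\big(t_i^{(k)},Z\big).$$
This is the largest distance of a vertex of $S^{(k)}$ from the set of minimizers of $f$.

The exclusion of shrinking in the next lemma follows Lemma 3.5 of [8] and Lemma 7 of [3].

**Lemma 1.** *Let $g$ be unimodal. If $\rho_k=0$, then $\rho_{k+1}=0$. If $\rho_k>0$, then either $w_k$ is the largest point and lies to the right of $Z$ (a right step), or it is the smallest point and lies to the left of $Z$ (a left step). In both cases $d_k>0$, step $k$ is not a shrink, and $g(v_k)<g(w_k)$.*

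*Proof.* If $\rho_k=0$, no trial point improves on $f_{n+1}$, so the simplex shrinks inside the convex set of minimizers.

If $\rho_k>0$, then $w_k\notin Z$, say $w_k>\sup Z$. A larger point would have a larger value, so $w_k$ is the largest point and $c_k<w_k$. Quasiconvexity gives $g(c_k)\le f_n$, and hence $f_{oc}\le f_r$ whenever $f_n\le f_r$. Let $u=\frac12(c_k+w_k)$. If $u\ge\inf Z$, then $g(u)<g(w_k)$. Otherwise $g(u)<g(c_k)\le g(w_k)$. Thus $f_{ic}<f_{n+1}$, and one of rules 1–4 applies. Each of them gives $g(v_k)<g(w_k)$. □

The substitution $t\mapsto-t$ exchanges right and left steps, and we use this symmetry freely.

Let $m_k$ be the mean of all $N$ points at time $k$. We measure their spread by
$$V_k=\sum_i\big(t_i^{(k)}-m_k\big)^2,\qquad \Gamma_k=\sum_{i<j}\big|t_i^{(k)}-t_j^{(k)}\big|,$$
and we write $G_k=\Gamma_{k+1}-\Gamma_k$. Up to normalization, $V_k$ is the variance and $\Gamma_k$ is Gini's mean difference. Using the two extreme points, we see that $V_k\ge\delta_k^2/2$ and $\Gamma_k\ge n\delta_k$.

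**Lemma 2.** *Assume that step $k$ is not a shrink and that $w_k$ is the largest or the smallest point. Let $D_i=|w_k-t_i^{(k)}|$. Then $\sum_iD_i=nd_k$, $\Gamma_k\le n^2d_k$, and*
$$V_{k+1}-V_k=\tfrac nN\,\theta_k(\theta_k-2)d_k^2,\qquad V_k\ge \tfrac12d_k^2,\qquad V_{k+1}\ge\tfrac18d_k^2.\tag{1}$$
*If the step is long, then*
$$G_k=(\theta_k-2)nd_k+2\sum_i(D_i-\theta_kd_k)_+\ge0,\tag{2}$$
$$\sqrt{V_k}\le2\sqrt N\,d_k+\tfrac12G_k.\tag{3}$$

*Proof.* All points lie on one side of $w_k$, so $\sum_iD_i=nd_k$ and $\Gamma_k\le\sum_{i<j}(D_i+D_j)=n^2d_k$. We have $V_k=\sum_{i\le n}(t_i^{(k)}-c_k)^2+\frac nNd_k^2$. The same formula gives $V_{k+1}$ when $d_k$ is replaced by $|\theta_k-1|d_k$. This proves (1).

The identity
$$|u-y|-u=y-2\min(u,y)\tag{4}$$
with $u=D_i$ and $y=\theta_kd_k$, summed over $i\le n$, gives (2). Finally, $V_k\le\sum_{i\le N}(D_i-d_k)^2$ and $|D_i-d_k|\le2d_k+(D_i-3d_k)_+$. Minkowski's inequality and (2) give (3). □

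Below, $C$, $C_1$ and $\kappa$ denote positive absolute constants, and $C$ and $\kappa$ may change from one occurrence to the next.

## 3 The results of Lagarias et al. and Galántai

The following two results are the closest to ours. Our proofs do not depend on them.

**Theorem 1.** *(Section 4 of [8]) Let $n=1$, and let $f$ be strictly convex with bounded level sets. Then both vertices converge to the minimizer, and the convergence is eventually $M$-step linear for some $M$.*

**Theorem 2.** *(Theorem 3 of [3]) Let $n=2$, and let $f$ be convex and bounded below. Then $f_1^{(k)}$, $f_2^{(k)}$ and $f_3^{(k)}$ have the same limit.*

For general $n$ and convex $f$ bounded below, Lemma 11 of [3] shows that the two largest vertex values have the same limit. These results of [3] do not identify the limit or give a rate. Example 4 of [3] shows that the limit can exceed $\inf f$ for $f(x,y)=e^{-x}+y^2$.

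The proof of Theorem 1 traps the minimizer in an interval of uncertainty, and we borrow this idea. With $n+1$ points there is an additional difficulty. Most of the points may gather near one end of the interval, and then the steps are much shorter than the interval. Lemmas 7–9 control this situation.

## 4 Auxiliary results for trough functions

In Lemmas 3–10, $g$ is unimodal. We fix $\tau\in Z$ and a time $T\ge1$ with $\rho_T>0$, and we consider only the steps $k<T$. By Lemma 1, $\rho_k>0$ for $k\le T$, and $f_{n+1}^{(k)}$ is nonincreasing in this range.

**Lemma 3.** *Two consecutive long steps are both right steps or both left steps.*

*Proof.* Suppose that step $k$ is a long right step and step $k+1$ is a left step. Then $w_{k+1}\le v_k\le2c_k-w_k$, and $c_{k+1}=c_k+(v_k-w_{k+1})/n\ge c_k$. Therefore $r_{k+1}\ge w_k$, and $g(r_{k+1})\ge g(w_k)\ge f_{n+1}^{(k+1)}$. So step $k+1$ is not long. □

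For $k\le T$, let $H_k=[A_k,B_k]$ be the convex hull of the following numbers: $\tau$, all points at the times $k,\dots,T$, and the numbers $r_j$ belonging to the outside contractions $j\in[k,T)$. The intervals $H_k$ are nested, and their lengths $h_k$ satisfy $h_0\ge\dots\ge h_T\ge\rho_T$.

**Lemma 4.** *(i) $w_k=B_k$ for a right step and $w_k=A_k$ for a left step.*

*(ii) If step $k$ is not an inside contraction, then $d_k\le h_k/2$.*

*(iii) If step $k$ is a contraction, then $d_k\ge h_k/2$, and $v_k$ is at distance at least $h_k/4$ from both ends of $H_k$.*

*Proof.* Consider a right step. Every number used to define $H_k$ has value at most $g(w_k)$, which gives (i). In case (ii) we have $r_k\in H_k$.

For an inside contraction, $r_k<w_k$ and $g(r_k)\ge g(w_k)$. Hence $r_k$ lies to the left of $Z$, and $A_k\ge r_k$. Thus $h_k/2\le d_k\le h_k$, and $v_k=B_k-d_k/2$ has the required position.

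For an outside contraction, $g(r_k)\ge f_{n+1}^{(k+1)}>\min g$. Since $c_k>r_k$ and $g(c_k)\le g(r_k)$, the number $r_k$ again lies to the left of $Z$. Apart from $w_k$, all numbers used to define $H_k$ have value at most $g(r_k)$. Hence $A_k=r_k$, $h_k=2d_k$ and $v_k=A_k+h_k/4$. □

**Lemma 5.** *If all initial points lie within distance $R$ of $\tau$, then $h_0\le10^4R$.*

*Proof.* Assume that step $0$ is a right step. Let $j$ be the first contraction, or $j=T$ if there is none. By Lemma 3, the steps $k<j$ are long right steps. They never remove a point below $\tau$, so at most $N$ of them create such a point.

Put $Y_k=R+\frac1n\sum_i(\tau-t_i^{(k)})_+$. Then $Y_0\le2R$. For $k<j$ we have $d_k\le Y_k$ and $v_k\ge\tau-3Y_k$. Thus $Y_k$ changes at most $N$ times, each time by a factor at most $1+3/n$, and so $Y_k\le Y:=2e^6R$.

All points up to time $j$ therefore lie in $[\tau-3Y,\tau+Y]$. If $j<T$, then $h_j\le2d_j\le8Y$ by Lemma 4. In either case $h_0\le12Y<10^4R$. □

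The *phase* starting at step $j$ consists of the steps $k\ge j$ with $h_k>\frac34h_j$. The next phase starts at the first step after these.

**Lemma 6.** *The phase starting at $j$ contains at most $N$ contractions, and the sum of $d_k$ over this phase is at most $5Nh_j$. Consequently,*
$$\sum_{j\le k<T}d_k\le20Nh_j.\tag{5}$$

*Proof.* Suppose that a point created by a contraction $k$ of the phase is removed at step $l$. It is then an end of $H_l\subset H_k$, so $h_l\le\frac34h_k$ by Lemma 4. Hence it survives the phase, and the phase has at most $N$ contractions.

Let $\mu_k$ be the midpoint of $H_k$, and put
$$\Pi_k=N|m_k-\mu_k|+\tfrac12Nh_k\in[0,Nh_k].$$
Nestedness gives $|\mu_{k+1}-\mu_k|\le\frac12(h_k-h_{k+1})$. So every step of the phase satisfies $\Pi_{k+1}\le\Pi_k+|v_k-w_k|\le\Pi_k+h_j$.

Call step $k$ ordinary if $k$ and $k+1$ are both long steps of the phase. By Lemma 3 we may assume that both are right steps. Lemma 4(ii) gives $m_k\ge c_k\ge\mu_k$, and likewise $m_{k+1}\ge\mu_{k+1}$. Since $N(m_k-m_{k+1})\ge2d_k$, we obtain $\Pi_{k+1}\le\Pi_k-2d_k$.

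At most $2N+1$ steps of the phase are not ordinary. Hence the ordinary steps contribute at most $\frac12(3N+1)h_j$ to $\sum d_k$, and the others at most $(2N+1)h_j$. The total is at most $5Nh_j$. Summing over successive phases gives (5). □

The next lemma says that only a short step can add a point to a large, narrow cluster.

**Lemma 7.** *If at least $3n/4$ of the points retained in step $k$ lie within distance $\lambda$ of $v_k$, then $d_k\le6\lambda$.*

*Proof.* The numbers $D_1,\dots,D_n$ of Lemma 2 are nonnegative and have mean $d_k$. At least $3n/4$ of them lie within $\lambda$ of $\theta_kd_k$. If $\theta_k\ge\frac32$, then $d_k\ge\frac34(\frac32d_k-\lambda)$, which is the claim.

If $\theta_k=\frac12$, then every $D_i\le h_k\le2d_k$ by Lemma 4. We may assume that $\lambda<d_k$. Then $d_k\le\frac34(\frac12d_k+\lambda)+\frac14\cdot2d_k$, which is again the claim. □

Contractions can decrease $\Gamma_k$, so we introduce a truncated version. For $s>0$, put
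$$u_i^{(k)}=\min\big(B_k-t_i^{(k)},s\big),\qquad E_k(s)=\sum_iu_i^{(k)},\qquad\Gamma_k(s)=\sum_{i<j}\big|u_i^{(k)}-u_j^{(k)}\big|.$$
Clearly $\Gamma_k(s)\le\Gamma_k$.

**Definition 2.** *Time $k$ is $s$-crowded if $s\le h_k/2$ and $E_k(s)\le ns/3$.*

**Lemma 8.** *Let time $k<T$ be $s$-crowded. If step $k$ is a left step, then it is an inside contraction and $\Gamma_{k+1}(s)\ge\Gamma_k(s)$. If it is a right step, then it is long and*
$$\Gamma_{k+1}(s)-\Gamma_k(s)\ge\begin{cases}ns/3&\text{if }\theta_kd_k\ge s,\\ G_k&\text{if }\theta_kd_k<s.\end{cases}\tag{6}$$

*Proof.* Since $B_k-t_i^{(k)}\le(h_k/s)u_i^{(k)}$, we have $\sum_i(B_k-t_i^{(k)})\le nh_k/3$. Hence $B_k-c_k\le h_k/3$. By Lemma 4, a right step is long and a left step is an inside contraction.

The terms of $\Gamma_k(s)$ have the form $|\max(t_i,B-s)-\max(t_j,B-s)|$ with $B=B_k$. They do not decrease when $B$ decreases. So it suffices to estimate the change with $B=B_k$ kept fixed.

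In a left step, both $w_k$ and $v_k$ are at most $A_k+h_k/2\le B_k-s$, and nothing changes. In a right step, the value $u=0$ is replaced by $y=\min(\theta_kd_k,s)$. By (4), the change is $ny-2\sum_{i\le n}\min(u_i^{(k)},y)$. This equals $ns-2E_k(s)\ge ns/3$ if $y=s$, and it equals $G_k$ if $y<s$. □

Call step $k$ *small* if $10^4d_k\le h_k/2$. By Lemma 4, a small step is not a contraction. Let $T_0\le T$ be the last time at which at least $3n/4+1$ of the initial vertices are still present. The following lemma is the key to the sharp bound. It shows that the crowding behind a small step goes back to the initial simplex.

**Lemma 9.** *Let $k\ge T_0$ be a small right step, and put $s=10^4d_k$. Then all times in $[T_0,k]$ are $s$-crowded.*

*Proof.* The condition $s\le h_l/2$ holds for all $l\le k$. Time $k$ is $s$-crowded, because $E_k(s)\le nd_k$. Assume that $T_0<j\le k$ and that all times in $[j,k]$ are $s$-crowded. We show that time $j-1$ is $s$-crowded too.

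By Lemmas 8 and 2, $\Gamma_j(s)\le\Gamma_k(s)\le n^2d_k$. Hence some index $i_0$ satisfies
$$\sum_i\big|u_i^{(j)}-u_{i_0}^{(j)}\big|\le\frac{2\Gamma_j(s)}N\le2nd_k.$$
At most $n/4$ terms of this sum exceed $8d_k$. So at time $j$ there is a set $Q$ of at least $3n/4+1$ points whose $u$-values differ by at most
$$\lambda=16d_k=s/625.$$
The mean of these values is at most $E_j(s)/|Q|\le4s/9$, so none of them is truncated. Thus the points of $Q$ lie in $(B_j-s,B_j]$ and within $\lambda$ of each other.

Since $j>T_0$, not all points of $Q$ are initial. Let $l<j$ be the step that created the youngest of them. The other points of $Q$ were retained in that step. Lemma 7 gives $d_l\le6\lambda$, and so $|w_l-v_l|\le18\lambda$.

If $l$ were a left step, we would have $A_j\ge A_l=w_l>B_j-s-18\lambda$. This gives $h_j<2s$, which is false. So $l$ is a right step, and $B_{j-1}\le B_l\le v_l+18\lambda$.

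It follows that at time $j-1$ at least $3n/4+1$ points lie within $19\lambda$ of $B_{j-1}$. They are the points of $Q$, with $v_l$ replaced by $w_l$ if $l=j-1$. At most $n/4$ points remain, and therefore
$$E_{j-1}(s)\le\frac{ns}4+19\lambda N\le\frac{ns}4+\frac{38ns}{625}<\frac{ns}3.\qquad\square$$

We can now count the steps when the method starts near the bottom.

**Lemma 10.** *Assume that all initial points lie within $4\delta$ of $\tau$. If $\rho_T>\varepsilon>0$, then*
$$T\le C\Big(n^{3/2}+n\log^+\frac\delta\varepsilon\Big).$$

*Proof.* Lemma 5 gives $h_0\le4\cdot10^4\delta$. With $\beta=10^{-5}$ we have
$$\sqrt{V_k}\ge\beta h_k\qquad(0\le k\le T).\tag{7}$$
Indeed, $V_0\ge\delta^2/2$, long steps do not decrease $V_k$, and after a contraction $V_{k+1}\ge h_k^2/32$ by (1) and Lemma 4.

Since $h_T>\varepsilon$, the steps $0,\dots,T-1$ form at most $C(1+\log^+(\delta/\varepsilon))$ phases. We distinguish three kinds of steps.

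(i) *Steps that are not small.* By Lemma 6, each phase contains at most $Cn$ of them.

(ii) *Small steps $k<T_0$.* Consider such a step, say a right step. Let $z$ be the largest initial point that is present at time $T_0$. Then $w_k\ge z$ and $d_k\ge\frac34(w_k-z)$, so $v_k\le w_k-2d_k<z$. Hence no right step before $T_0$ removes $v_k$. If a left step $l$ removes it, then $h_l\le B_k-v_k\le3d_k<\frac34h_k$, and $l$ belongs to a later phase. Thus $v_k$ survives until time $T_0$ or the end of its phase, whichever comes first. Each phase therefore contains at most $N$ steps of this kind.

(iii) *Small steps $k\ge T_0$.* We show that there are at most $Cn^{3/2}$ of these in all. Let $q=\lceil n^{3/2}\rceil$. We may assume that there are more than $q$ of them and that the last one is a right step. By Lemmas 9 and 8, all of them are then right steps. Let $j$ be the $q$-th of them, let $k$ be a later one, and put $s=10^4d_k$. We claim that
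$$s\ge\frac{\beta h_j}{2\sqrt N}.\tag{8}$$

Suppose not. By Lemmas 9 and 8, $\Gamma_l(s)$ is nondecreasing for $T_0\le l\le k$. Let $l$ be one of the first $q$ steps of kind (iii). If $\theta_ld_l<s$, then $d_l<s/2$, and (3) and (7) give
$$G_l\ge2\beta h_j-4\sqrt Nd_l\ge2\sqrt Ns.$$
So in both cases of (6), step $l$ increases $\Gamma_l(s)$ by at least $\sqrt n\,s/3$. Therefore
$$10^{-4}n^2s=n^2d_k\ge\Gamma_k(s)\ge q\sqrt n\,s/3\ge n^2s/3,$$
which is impossible. This proves (8).

Every small step $k>j$ thus has $d_k\ge\kappa h_j/\sqrt N$. By (5), there are at most $Cn^{3/2}$ such steps. □

Far from the bottom, the method acts as it does on a linear function.

**Lemma 11.** *Let $g(t)=t$, $X_k=m_0-m_k$ and $q=\lceil n^{3/2}\rceil$. Then every step is long and removes the largest point, and*
$$X_k\ge\frac{(k-q)\delta}{3N^{3/2}},\qquad X_{k+1}\ge\Big(1+\frac1{nN}\Big)X_k.\tag{9}$$

*Proof.* Every step is long because $r_k<c_k\le t_n^{(k)}$. Hence $V_k$ and $\Gamma_k$ are nondecreasing, and $X_{k+1}-X_k\ge2d_k/N$.

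By (3) and $V_k\ge\delta^2/2$, each step has $d_k\ge\delta/(6\sqrt N)$ or $G_k\ge\delta/2$. After $q$ steps with $G_k\ge\delta/2$, we always have $d_k\ge\Gamma_k/n^2\ge\delta/(2\sqrt n)$. So all but at most $q$ steps have $d_k\ge\delta/(6\sqrt N)$. This gives the first inequality.

Let $F_k$ be the smallest point. Step $k$ is an expansion exactly when $r_k<F_k$. A reflection leaves $F_k$ unchanged. An expansion creates $v_k=r_k-d_k=c_k-2d_k$, so
$$d_k\le F_k-F_{k+1}\le2d_k\qquad\text{for an expansion.}\tag{10}$$
By (2), it follows that $F_k-F_{k+1}\le2G_k/n$ for every step. Hence
$$X_k\le m_0-F_k\le\delta+\frac2n(\Gamma_k-\Gamma_0)\le\frac2n\Gamma_k\le2nd_k.$$
This gives the second inequality. □

## 5 A generalization of Theorem 1 to trough functions

For unimodal $g$, let $K(\varepsilon)$ be the smallest $K$ such that $\rho_k\le\varepsilon$ for all $k\ge K$. Put
$$\Phi=n^2\log\Big(1+\frac L{\delta\sqrt n}\Big)+n\log\frac\delta\varepsilon.$$

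**Theorem 3.** *Let $n\ge1$, let $f(x)=g(a^Tx)$ be a trough function on $\mathbb R^n$, and let $S^{(0)}$ be nondegenerate with width $\delta$.*

*(i) If $g$ is unimodal, $L\ge\max(\delta,\rho_0)$ and $0<\varepsilon\le\delta$, then $K(\varepsilon)\le C\Phi$, where $C$ is an absolute constant.*

*(ii) If $g$ is convex, then $f_i^{(k)}\to\inf f$ for $i=1,\dots,n+1$. The infimum need not be attained or finite.*

*Proof.* (i) We may assume that $\rho_0>0$, that step $0$ is a right step and that $\max Z=0$. Let $k_0\le\infty$ be the first time at which the smallest point is at most $3\delta_k$.

For $k<k_0$, all points and trial points are positive, because $d_k\le\delta_k$. Up to time $k_0$ the points are therefore those of Lemma 11. If $k_0>0$, they lie in $(0,L]$, and so $X_k\le L$ for $k\le k_0$.

Put $y=L/(\delta\sqrt n)$. The first inequality of (9) gives
$$k_0\le q+3N^{3/2}L/\delta\le Cn^2y.$$
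It also gives $X_k\ge\delta\sqrt n$ for $k=q+3N^2$. So for $y>1$ the second inequality of (9) yields $k_0\le q+3N^2+2nN\log y$. For all $y$ we conclude that
$$k_0\le Cn^2\log(1+y).$$

At time $k_0$ the largest point is positive and the smallest is at most $3\delta_{k_0}$. Hence all points lie within $4\delta_{k_0}$ of $\tau=0$. Also $\delta_{k_0}\le L$. Applying Lemma 10 to the run that starts from $S^{(k_0)}$, we get
$$K(\varepsilon)\le k_0+C\Big(n^{3/2}+n\log\frac L\delta+n\log\frac\delta\varepsilon\Big).$$
By concavity of the logarithm, $n^2\log(1+y)\ge n^{3/2}\log(1+L/\delta)$. This absorbs the first two terms in the parentheses.

(ii) If $g$ attains its infimum, then $\rho_k\to0$ by (i), and the claim follows from the continuity of $g$ at the finite ends of $Z$.

Otherwise we may assume that $g$ is strictly increasing. The points are then those of Lemma 11, so $v_k<m_k\to-\infty$. From some time on, all new points lie below any given level. Each step removes the largest point, so $N$ steps later all points lie below that level. Hence $f_i^{(k)}\to\lim_{t\to-\infty}g(t)=\inf f$. □

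Solving $k=C\Phi$ for $\varepsilon$ gives the asymptotic rate.

**Corollary 1.** *If $g$ is unimodal, then $\limsup_{k\to\infty}\rho_k^{1/k}\le e^{-\kappa/n}$ with an absolute constant $\kappa>0$.*

**Remark 1.** Part (i) of Theorem 3 needs no smoothness, convexity or even continuity of $g$. The bound depends on the initial simplex only through $\delta$ and $L$. While $\rho_k>0$, each step uses at most two function values.

## 6 The tightness of Theorem 3

We first show that the order $1/n$ in Corollary 1 is exact for almost every initial simplex when $g$ has a unique minimizer.

**Theorem 4.** *Let $g$ be unimodal with a unique minimizer. Let $\omega$ be the length of the shortest interval containing at least $3n/4+1$ initial points. Then*
$$\rho_k\ge\frac\omega2\,e^{-31k/n}\qquad(k\ge0).$$
*In particular, if the initial points are distinct, then $\liminf_{k\to\infty}\rho_k^{1/k}\ge e^{-31/n}$.*

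*Proof.* Here $\rho_k\ge\delta_k/2>0$ for all $k$, so Lemma 7 applies to every step. Put $b=\lfloor n/8\rfloor$. Let $\lambda_k\le\delta_k$ be the length of the shortest interval containing $N-b$ points at time $k$.

Choose $N-b$ points in this interval and discard the $b$ youngest. At least $3n/4+1$ points remain. If they are all initial, then $\lambda_k\ge\omega$. Otherwise the youngest remaining point was created at a step $l\le k-b-1<k-n/8$, and Lemma 7 gives $d_l\le6\lambda_k$. At time $l$, the numbers $D_i$ have sum $nd_l$, so at most $b$ of them exceed $8d_l$. Hence $\lambda_l\le8d_l\le48\lambda_k$.

By induction, $\lambda_k\ge\omega\,48^{-8k/n}$. Since $48^8<e^{31}$, the claim follows. □

**Theorem 5.** *Let $g$ be unimodal with a unique minimizer, let $n\ge1$, and let $0<4\varepsilon\le\delta\le L$. Then there is a nondegenerate simplex of width $\delta$ with $\rho_0=L$ for which $K(\varepsilon)\ge\kappa\Phi$, where $\kappa>0$ is an absolute constant.*

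*Proof.* Let $Z=\{0\}$. Any $N$ numbers that are not all equal are the points of some nondegenerate simplex. It suffices to give one simplex for each of the two terms of $\Phi$.

For the second term, take $N$ equally spaced points from $L-\delta$ to $L$. Then $\omega\ge\frac34\delta$, and Theorem 4 gives
$$K(\varepsilon)\ge\frac n{31}\log\frac{3\delta}{8\varepsilon}\ge\kappa n\log\frac\delta\varepsilon.$$

For the first term, take $n$ points at $L$ and one at $L-\delta$. Then $d_0=\delta/n$, $\delta^2/2\le V_0\le\delta^2$ and $m_0\ge L/2$. We first study the run of Lemma 11 from these points. In that run,
$$nd_{k+1}\le\sum_i\big(w_k-t_i^{(k+1)}\big)\le(n+3)d_k.\tag{11}$$
We claim that
$$d_k\le10\sqrt{V_k/n}.\tag{12}$$
For $n<20$ this follows from (1). Let $n\ge20$ and $p=\lfloor n/20\rfloor\ge n/40$. Since $V_k$ is nondecreasing, we may assume that $d_k=\max_{l\le k}d_l$. If $k<p$, then (11) gives $d_k\le2\delta/n$, which implies (12).

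If $k\ge p$, let $k-p\le l<k$. Then $d_l\ge0.85d_k$ by (11), and $m_l-m_k\le3pd_k/N\le0.15d_k$. Hence
$$v_l<m_l-d_l\le m_k-0.7d_k.$$
The points removed before time $k$ all exceed $m_k$, so these $p$ points $v_l$ are present at time $k$. Therefore $V_k\ge p(0.7d_k)^2\ge nd_k^2/100$, and (12) is proved.

By (1) and (12), an expansion $l$ increases $\sqrt{V_l}$ by at most $15d_l/\sqrt n$, while a reflection does not change it. By (10), the sum of $d_l$ over the expansions $l<k$ is at most $F_0-F_k$. If $l$ is the last of them, then $F_k=v_l\ge m_k-3d_l$. Thus $F_0-F_k\le X_k+30\sqrt{V_k/n}$, and
$$\sqrt{V_k}\le\delta+\frac{15X_k}{\sqrt n}+\frac{450}n\sqrt{V_k}.$$
For $n\ge900$, this and (12) give
$$d_k\le C_1\frac{\delta\sqrt n+X_k}n.\tag{13}$$
For $n<900$, (13) holds with a larger absolute $C_1$, because $d_0=\delta/n$ and $d_k\le4d_{k-1}\le2NX_k$ for $k\ge1$. Since $X_{k+1}-X_k\le3d_k/n$, we obtain
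$$\delta\sqrt n+X_k\le\delta\sqrt n\,\exp(3C_1k/n^2).\tag{14}$$

Let $k_1$ be the first time at which $X_k+3d_k>L/5$. For $k<k_1$, all trial points exceed $m_k-3d_k\ge0.3L>\varepsilon$. So the points of the run for $g$ agree with those of the linear run up to time $k_1$, and $\rho_k\ge m_k>\varepsilon$ for $k<k_1$. Hence $K(\varepsilon)\ge\max(k_1,1)$.

Put $y=L/(\delta\sqrt n)$. If $L\sqrt n/\delta\le30C_1$, then $n^2\log(1+y)$ is bounded by an absolute constant, and $K(\varepsilon)\ge1$ suffices. Otherwise (13) gives $(1+3C_1)X_{k_1}\ge L/10$. Then (14) and the concavity of the logarithm give $k_1\ge\kappa n^2\log(1+y)$. □

**Remark 2.** The second configuration in this proof is an ordinary one. For $a=e_1$ it comes from the axis-parallel simplex with vertices $x_0$ and $x_0-\delta e_i$ $(i=1,\dots,n)$, where $x_0=Le_1$. Note that $K(\varepsilon)$ concerns all vertices. The best vertex may reach the bottom earlier.

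The next example shows that Theorem 3(ii) does not extend to functions with two active variables in any dimension $n\ge2$. It adapts the construction of McKinnon [9].

**Example 1.** For $x=(\xi_1,\dots,\xi_n)$, let
$$f(x)=\max(20\xi_1,-200\xi_1)+|\xi_2+1|.$$
This function is convex and has minimum $0$. Let $\alpha>0>\gamma$ be the roots of $z^2=\frac z{2n}+\frac12$, so that $|\gamma|<\alpha<0.85$. Put $p_k=\alpha^ke_1+\gamma^ke_2$. The values $f(p_k)=1+20\alpha^k+\gamma^k$ decrease strictly to $1$.

Consider the nondegenerate simplex $[0,e_3,\dots,e_n,p_{k+1},p_k]$. Its first $n-1$ vertices have value $1$. The reflection point $\frac2np_{k+1}-p_k$ has $\xi_1\le-0.15\alpha^k$ and $|\xi_2|\le2\alpha^k$. Hence $f_r\ge1+28\alpha^k>f(p_k)$. The inside contraction point is $p_{k+2}$, and it is accepted. So the method contracts forever, and all vertex values tend to $1>\min f$.

In Example 5 of [3] the triangles converge to a segment. On the same function they can also fail to converge.

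**Example 2.** After a rotation, the pig-trough function is $f(x,y)=y^2$. Consider the ordered triangle
$$(p,y),\qquad(p',y),\qquad\big(\tfrac{p+p'}2,-2y\big)\qquad(p\ne p',\ y\ne0).$$
Its reflection point has second coordinate $4y$, so the method contracts inside to $(\frac{p+p'}2,-\frac y2)$. The last vertex is now $(p',y)$, and it is reflected to $(\frac{3p-p'}2,-\frac y2)$. By the ordering convention, the new triangle has the original form with
$$(p,p',y)\mapsto\big(\tfrac{p+p'}2,\tfrac{3p-p'}2,-\tfrac y2\big).$$
Starting from $(0,2,1)$, the pair $(p,p')$ alternates between $(0,2)$ and $(1,-1)$. The values tend to $0$, but the best vertex has the two accumulation points $(0,0)$ and $(1,0)$.

## 7 Closing remarks

For convex functions, the one-dimensional theorem of [8] depends on the number of active variables and not on the number of vertices. With one active variable the method succeeds in every dimension, and with two it can fail in every dimension $n\ge2$. The inactive variables still have a cost, which Theorems 3 and 5 determine when $g$ has a unique minimizer. We have not tried to optimize the constants.

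The proofs use the order of the real line, and they say nothing about $x^2+y^2$. They also control the simplices only across the trough. By Example 2, the simplices need not converge along the bottom. We do not know whether they must remain bounded when $g$ is convex and attains its minimum.

## References

[1] L. Cao, W. Hu, and J. Wang. Complexity analysis of the regular simplicial search method with reflection and shrinking steps for derivative-free optimization. arXiv:2508.16561, 2025.

[2] A. Galántai. Convergence of the Nelder-Mead method. *Numer. Algorithms*, 90:1043–1072, 2022.

[3] A. Galántai. Convergence of the Nelder-Mead method for convex functions. *Acta Polytech. Hung.*, 21, 2024.

[4] F. Gao and L. Han. Implementing the Nelder-Mead simplex algorithm with adaptive parameters. *Comput. Optim. Appl.*, 51:259–277, 2012.

[5] L. Han and M. Neumann. Effect of dimensionality on the Nelder-Mead simplex method. *Optim. Methods Softw.*, 21(1):1–16, 2006.

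[6] C.T. Kelley. Detection and remediation of stagnation in the Nelder-Mead algorithm using a sufficient decrease condition. *SIAM J. Optim.*, 10(1):43–55, 1999.

[7] J.C. Lagarias, B. Poonen, and M.H. Wright. Convergence of the restricted Nelder-Mead algorithm in two dimensions. *SIAM J. Optim.*, 22(2):501–532, 2012.

[8] J.C. Lagarias, J.A. Reeds, M.H. Wright, and P.E. Wright. Convergence properties of the Nelder-Mead simplex method in low dimensions. *SIAM J. Optim.*, 9(1):112–147, 1998.

[9] K.I.M. McKinnon. Convergence of the Nelder-Mead simplex method to a nonstationary point. *SIAM J. Optim.*, 9(1):148–158, 1998.

[10] J.A. Nelder and R. Mead. A simplex method for function minimization. *Comput. J.*, 7:308–313, 1965.

[11] P. Tseng. Fortified-descent simplicial search method: a general approach. *SIAM J. Optim.*, 10(1):269–288, 1999.
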